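# Bilevel Learning Recovers the Group Lasso Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

The Group Lasso needs a partition of the features, which is often unavailable. Frecon, Salzo and Pontil proposed to learn it from several regression tasks, by minimizing the validation error over a continuous relaxation of the set of partitions. However, the evidence that a small validation error reveals the true groups has been experimental. We prove that it does, for Gaussian designs and Gaussian coefficients whose variance is drawn independently for each group. At every positive noise level and every ratio of samples to features, and for large enough groups of comparable sizes, every near-minimizer of the relaxed problem identifies all but a small fraction of the groups exactly. The number of groups may be unknown. With $P$ features and bounded group sizes, $O(\log P)$ tasks suffice, although up to $P^2$ hyperparameters are fitted, and no method can do with $o(\log P)$. The proof rests on a second result: in high dimension, the Group Lasso with the true groups is the best convex regularizer, up to a term exponentially small in the group size.

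## 1 Introduction

Regularizers are increasingly learned from data rather than designed by hand. A common strategy is bilevel optimization, in which the parameters of a penalty are selected to minimize the validation error of the resulting estimator. In applications such as genomics, the learned parameters are then read as a finding about the data. This reading needs a justification, since the procedure only rewards prediction.

We study this question for the Group Lasso [19]. Given $y\in\mathbb R^N$, $X\in\mathbb R^{N\times P}$, a partition $\mathcal G$ of the features and weights $\lambda_G>0$, it computes

$$\hat w\in\operatorname*{argmin}_{w\in\mathbb R^P}\ \frac12\|y-Xw\|^2+\sum_{G\in\mathcal G}\lambda_G\|w_G\|.\tag{1}$$

When $\mathcal G$ is unknown, Frecon, Salzo and Pontil [7] replace it by a fractional assignment of the features to $L$ candidate groups, and fit this assignment on $T$ tasks. In their experiments the true groups emerge when $T$ is large, even if $L$ is too large or the groups have unequal sizes. Their theorems concern the optimization scheme and leave these observations unexplained.

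There are two reasons to doubt that the observations hold in general. First, the relaxed family contains many overlapping and weighted norms, and one of them might predict better than the true one. Second, the family has about $PL$ parameters, so the validation data might be overfitted. In this paper we rule out both possibilities in a Gaussian multi-task model.

**Related works.** The benefit of a known partition is quantified in [10, 13]. Bayesian methods for learning group information appear in [9, 15]. Generalization bounds for tuning the weights of known groups, polynomial in the dimension, are given in [11]. Optimal regularizers have been characterized among quadratic penalties [1], and for criteria other than the prediction error [12, 18]. We know of no earlier guarantee that validation recovers an unknown partition.

The closest work is that of Celentano and Montanari [3]. They bound the asymptotic error of convex penalties through the best error of a proximal denoiser, for signals described by the law of one coordinate and under a width condition on the penalty. Lower bounds for separable penalties under rotationally invariant designs are proved in [16]. We take the reduction to denoising from [3], and prove a nonasymptotic version of it with Gordon's inequality [8, 17]. For large blocks, soft thresholding is known to be worse than the nonconvex James–Stein rule [4]. We show that convex penalties cannot close this gap. Our denoising argument is a radial analogue of the monotone projection of the score in [6].

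**Contributions and outline.** Section 2 states the model, the bilevel problem and a rounding rule. Section 3 contains the results. Theorem 3.1 identifies the best convex regularizer and its error. Theorem 3.2, the main result, shows that near-minimizers of the validation error recover the groups. Proposition 3.1 shows that the logarithmic number of tasks is necessary. Section 4 relates these results to the experiments of [7], and Section 5 concludes. The proofs are in the supplementary material.

**Notations.** The Euclidean norm is $\|\cdot\|$ and $\odot$ is the entrywise product. For vectors in $\mathbb R^P$ or $\mathbb R^N$, we set $|x|=\|x\|/\sqrt P$ and $\langle x,x'\rangle=x^\top x'/P$. The vector $x_G$ agrees with $x$ on $G$ and vanishes elsewhere. For a matrix $A=[a_1\dots a_L]\in\mathbb R^{P\times L}$,

$$\Omega_A(w)=\frac1P\sum_{l=1}^L\|a_l\odot w\|,\qquad [A]=\frac1P\sum_{l=1}^L\|a_l\|.$$

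The letters $c$ and $C$ denote small and large positive constants. They may change between occurrences and depend only on the model parameters $(\nu,\sigma,\delta)$ below.

## 2 Bilevel Problem for Learning the Groups

### 2.1 Statistical Model

Fix $\sigma>0$, $\delta=N/P$, and a probability measure $\nu$ on $[0,1]$ which is not a point mass. The unknown partition $\mathcal G$ has group sizes $d\le d_G\le D$. Throughout, $d$ exceeds a constant depending on $(\nu,\sigma,\delta)$.

**Assumption 2.1** (Tasks). *The tasks are independent copies of*

$$w^*_G=\sqrt{V_G}\,\xi_G\quad(G\in\mathcal G),\qquad y=Xw^*+\sigma z,\qquad y^{\rm val}=X^{\rm val}w^*+\sigma z^{\rm val}.$$

*Here $V_G\sim\nu$, the vectors $\xi,z,z^{\rm val}$ are standard Gaussian, the $N\times P$ matrices $X,X^{\rm val}$ have $\mathcal N(0,1/P)$ entries, and all these variables are independent.*

Group sparsity is the case where $\nu$ has an atom at zero. The covariance of $w^*$ is a multiple of the identity, so it carries no information on $\mathcal G$. The prediction error of a vector $w$ is

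$$\mathcal E(w)=\sigma^2+|w-w^*|^2 .$$

### 2.2 Relaxed Problem

We consider the simplex relaxation used in the experiments of [7], with the regularization parameter also selected by validation.

**Problem 2.1** (Relaxed Bilevel Problem). *Let $\epsilon,\Lambda>0$ and $\Theta=\{\theta\in[0,1]^{P\times L}\mid\sum_l\theta_l=\mathbb 1\}$. Minimize $\mathcal U(\lambda\theta)$ over $(\lambda,\theta)\in[0,\Lambda]\times\Theta$, where*

$$\begin{cases}\hat w_t(A)=\operatorname*{argmin}_w\ \frac12|y_t-X_tw|^2+R_A(w),\qquad R_A=\Omega_A+\frac\epsilon2|\cdot|^2,\\[4pt] \mathcal U(A)=\frac1T\sum_{t=1}^T\mathcal U_t(A),\qquad \mathcal U_t(A)=\frac1N\|y_t^{\rm val}-X_t^{\rm val}\hat w_t(A)\|^2.\end{cases}\tag{2}$$

### 2.3 Rounding

A group may be shared among several proportional columns without changing the penalty. The following rule takes this into account and uses no knowledge of the model.

**Definition 2.1** (Rounding). The *core* of a nonzero column $\theta_l$ is $\mathcal C_l=\{p\mid\theta_{p,l}>\|\theta_l\|_\infty/2\}$. The *score* of a nonempty set $\mathcal C$ is

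$$\operatorname{sc}(\mathcal C)=\frac1{\#\mathcal C}\sum_{l:\,\mathcal C_l=\mathcal C}\|\theta_l\|.$$

Label each feature by a core of highest score among those containing it. The partition $\hat{\mathcal G}(\theta)$ puts together the features with the same label. Features lying in no core are singletons.

If $\theta$ is binary, $\hat{\mathcal G}(\theta)$ is the partition that it encodes.

## 3 Statistical Guarantees

### 3.1 Principle

Suppose that we observe $w^*$ in Gaussian noise of variance $\tau^2$. The Bayes rule moves a large block towards the origin by about $\tau^2\sqrt{d_G/(V_G+\tau^2)}$, so blocks of larger norm are moved less. A proximity operator can only move them more. The best nondecreasing approximation of a decreasing function is a constant, and a constant displacement is what the Group Lasso produces.

The argument is stable, so a nearly optimal penalty must act like the Group Lasso on typical signals. For a penalty $\Omega_A$, varying the block norms then shows that its columns do not merge groups. Varying the block directions shows that they do not split groups.

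Finally, for bounded group sizes, a given penalty looks misleadingly good on one task with probability exponentially small in $P$. The relaxed family has metric entropy of order $P\log P$, so $O(\log P)$ tasks are enough.

### 3.2 Optimality of the Group Lasso

Let $\mu_G$ be the mean norm of a standard Gaussian vector in $\mathbb R^{d_G}$, so that $d_G-1\le\mu_G^2\le d_G$. With $V\sim\nu$, set

$$\Omega_{\mathcal G}(w)=\frac1P\sum_G\mu_G\|w_G\|,\qquad m=\frac1P\sum_G\mu_G^2,$$

$$\alpha(\tau)=\mathbb E\frac{\tau}{\sqrt{V+\tau^2}},\qquad\Gamma(\tau)=\frac{\sigma^2}{\tau^2}+1-m\,\alpha(\tau)^2 .$$

The function $\Gamma$ decreases strictly from $+\infty$ to $1-m\le1/d$. We define $\tau_*$ by $\Gamma(\tau_*)=\delta$, and we put

$$\mathcal E_*=\delta\tau_*^2,\qquad\lambda_*=\sigma^2\alpha(\tau_*)/\tau_* .\tag{3}$$

The next theorem is proved in Section A.2.

**Theorem 3.1** (Optimality among Convex Regularizers). *Let $0<\gamma\le c$, and let $R:\mathbb R^P\to\mathbb R$ be any convex function with a unique minimizer, possibly depending on $\mathcal G$ and $\nu$. On one task, with probability at least $1-C\exp(-c\gamma^4P/D)$, the following hold.*

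*(i) For all $\lambda>0$, every minimizer $\hat w$ of $\frac12|y-Xw|^2+\lambda R(w)$ satisfies*
$$\mathcal E(\hat w)\ge\mathcal E_*-C(\sqrt\gamma+e^{-cd}).$$

*(ii) Every minimizer $\hat w$ of $\frac12|y-Xw|^2+\lambda_*\Omega_{\mathcal G}(w)$ satisfies*
$$\mathcal E(\hat w)\le\mathcal E_*+C(\sqrt\gamma+e^{-cd}).$$

**Remark 3.1.** No symmetry, separability or strong convexity is required of $R$, and $\lambda$ may depend on the data. If $\nu$ gives mass $q$ to $1$ and $1-q$ to $0$, then $1-\alpha(0^+)^2=2q-q^2$. This is the known noiseless threshold of the Group Lasso for large blocks [4].

### 3.3 Recovery of the Groups

Consider the matrices $A^\circ$ with columns $a_l^\circ=h_l\mathbb 1_{G(l)}$, where $h_l\ge0$ and $G(l)\in\mathcal G$. Each defines a Group Lasso on the true groups, with weights $\lambda_G=\sum_{l:G(l)=G}h_l$. For $\kappa>0$, let

$$\operatorname{dev}_\kappa(A)=\min_{A^\circ}\Big\{[A-A^\circ]+\frac1P\sum_G\mu_G\,|\lambda_G-\kappa\mu_G|\Big\}.$$

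Thus $\operatorname{dev}_\kappa(A)=0$ means that every column is a multiple of the indicator of a true group and that $\Omega_A=\kappa\Omega_{\mathcal G}$. The main result is proved in Sections A.3 and A.4.

**Theorem 3.2** (Recovery by Bilevel Learning). *Suppose that $\#\mathcal G<L\le P$, $\Lambda\ge\max\{1,\sigma\sqrt{\delta D}\}$, $0<\epsilon\le c$, and*

$$P\ge CD^2\Lambda^2\epsilon^{-8},\qquad T\ge CD\Lambda^2\epsilon^{-13}\log P .\tag{4}$$

*With probability at least $1-e^{-\sqrt P}$, the optimal value $\mathcal U_{\min}$ of Problem 2.1 is within $C(\sqrt\epsilon+e^{-cd})$ of $\mathcal E_*$, and the following holds. For every $\eta\in[0,c]$ and every feasible $(\lambda,\theta)$ with $\mathcal U(\lambda\theta)\le\mathcal U_{\min}+\eta$, set*

$$\mathrm{err}=CD^5\Lambda\,(\eta+\sqrt\epsilon+e^{-cd})^{1/16}.$$

*(i) The true groups which are exactly cells of $\hat{\mathcal G}(\theta)$ contain at least $(1-\mathrm{err})P$ features.*

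*(ii) There exists $\kappa\in[c,C]$ such that $\operatorname{dev}_\kappa(\lambda\theta)\le\mathrm{err}$.*

*(iii) On a new task, with probability at least $1-e^{-\sqrt P}$,*
$$\mathcal E(\hat w(\lambda\theta))\le\mathcal E_*+C(\eta+\sqrt\epsilon+e^{-cd}).$$

**Remark 3.2.** Suppose that $D$ and $\Lambda$ are at most polynomial in $d$. For small enough $\epsilon$ and $\eta$, independent of $P$, we get $\mathrm{err}\le Ce^{-cd}$ from $T=O(\log P)$ tasks. By (iii) and Theorem 3.1, the learned penalty then predicts nearly as well as any convex penalty designed with knowledge of $\mathcal G$ and $\nu$.

### 3.4 Necessary Number of Tasks

The dependence of $T$ on $P$ in (4) cannot be improved by any method. The proof is in Section A.5.

**Proposition 3.1** (Lower Bound). *Let $\mathcal G$ be uniformly distributed over the partitions into $M=P/d>8$ groups of size $d$. For any estimated partition, the probability that at least half of the true groups are among its cells is at most*

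$$\frac{4\delta T\log(1+\sigma^{-2})+3/P}{\log(M/8)}.$$

## 4 Consequences for the Bilevel Method

We go through the factors examined numerically in [7], and add one concerning the rounding.

**Impact of the number of inner iterations.** The lower level solver of [7] converges uniformly in the hyperparameters [7, Theorem 3.1]. Minimizers of the unrolled objective therefore satisfy the hypothesis of Theorem 3.2, with $\eta\to0$ as the number of iterations grows.

**Impact of the number of tasks.** Theorem 3.2 and Proposition 3.1 confirm that the problem requires many tasks. For bounded group sizes, the total number of observations needed is of order $P\log P$.

**Impact of the number of groups.** The bounds do not depend on $L$, so one may take $L=P$. By (ii), up to a small total norm, the surplus columns vanish or duplicate true groups.

**Impact of the group sizes.** Unequal groups call for the unequal weights $\mu_G$, which a binary $\theta$ cannot express. The relaxation expresses them with one spare column. For $\lambda_*\max_G\mu_G\le\lambda\le\Lambda$, let $A_*$ have the nonzero columns

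$$\lambda_*\mu_G\mathbb 1_G\quad(G\in\mathcal G)\qquad\text{and}\qquad\lambda\mathbb 1-\sum_G\lambda_*\mu_G\mathbb 1_G.\tag{5}$$

Then $A_*\in\lambda\Theta$, and the last column adds at most $\Lambda|w|/\sqrt P$ to the penalty $\lambda_*\Omega_{\mathcal G}(w)$. For equal sizes this column can be taken to be zero, and Theorem 3.2 also holds with $L=\#\mathcal G$.

**Impact of the rounding.** In [7], each feature is assigned to the largest entry of its row. This rule fails for some near-minimizers. Indeed, if $\Lambda$ allows $\lambda=3\lambda_*\max_G\mu_G$ in (5), it puts all the features in one group, although $A_*$ is nearly optimal by (17) below. This is the reason for Definition 2.1.

## 5 Conclusion

In the model considered, minimizing the validation error over the relaxed family of [7] recovers nearly all the groups, from a number of tasks with optimal dependence on the dimension. The reason is that the true Group Lasso is nearly the best convex regularizer, and that no substantially different member of the family comes close to it.

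The results have limits. They apply to any near-minimizer, but we do not prove that hypergradient descent finds one. The groups must be large, the exponents are not optimized, and an exponentially small fraction of the groups may be missed. Correlated designs and overlapping groups remain open.

---

# Supplementary Material to "Bilevel Learning Recovers the Group Lasso Structure"

Section A.1 treats denoising and Section A.2 transfers the result to regression. Section A.3 describes the nearly optimal matrices, Section A.4 proves Theorem 3.2, and Section A.5 proves the lower bound.

## A Proofs

We use two standard results.

**Concentration** [2]. A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $Ce^{-cx^2}$. The same holds for a convex 1-Lipschitz function of independent variables in $[0,1]$. These constants are absolute.

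**Gordon's inequality** [8; 17, Theorem 3]. Let the matrix $\tilde X$ and the vectors $g_1,g_2$ have independent standard Gaussian entries. If $u$ and $v$ range over compact sets and $f$ is continuous, then for all real $x$,

$$\mathbb P\big(\min_u\max_v\{v^\top\tilde Xu+f(u,v)\}<x\big)\le2\,\mathbb P\big(\min_u\max_v\{\|v\|g_1^\top u+\|u\|g_2^\top v+f(u,v)\}\le x\big).$$

We also fix some ranges. Since $\tau^2/(1+\tau^2)\le\alpha^2\le1$ and $1-m\le\delta/2$, we have $\sigma^2/\delta\le\tau_*^2\le2(1+\sigma^2)/\delta$. In particular $\lambda_*\le\sigma\sqrt\delta$. Put

$$\tau(w)=\sqrt{\mathcal E(w)/\delta},\qquad b_*=\sigma^2/\tau_*,\qquad r_0=2+\sqrt\delta(\tau_*+1).$$

Choose a constant $\bar\tau\ge\tau_*+2$ with $\delta\bar\tau^2\ge\sigma^2+(2\tau_*+6+r_0)^2$, and set

$$I=\Big[\frac{\sigma}{2\sqrt\delta},\tau_*+2\Big],\qquad\bar I=\Big[\frac{\sigma}{2\sqrt\delta},\bar\tau\Big],\qquad\mathcal B=\{w\mid\tau(w)\le\bar\tau\}.$$

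The set $\mathcal B$ is a ball centered at $w^*$. On $\bar I$ we have $c\le\alpha\le1-c$ and $-C\le\Gamma'\le-c$. Distances refer to the norm $|\cdot|$.

### A.1 Analysis of the Denoising Problem

Let $\tau\in\bar I$ and $Y=Y_\tau=w^*+\tau g$, where $g$ is an independent standard Gaussian vector. Then $Y_G=s_GZ_G$, where $s_G=\sqrt{V_G+\tau^2}$ and $Z$ is standard Gaussian and independent of $(V_G)$. Write $\bar s=\bar s(\tau)=\mathbb Es_G$ and $\alpha=\alpha(\tau)$, and define

$$n_G=\mu_G\frac{Y_G}{\|Y_G\|},\qquad S=Y-\tau\alpha n.$$

Thus $S$ is block soft thresholding without the truncation at zero. We have $|n|^2=m$ and, by independence of the blocks,

$$\ell:=\mathbb E\langle n,S\rangle=m(\bar s-\tau\alpha)\in[c,C],\qquad\operatorname{Var}\langle n,S\rangle\le CD/P.\tag{6}$$

**Lemma A.1.** *For every 1-Lipschitz map $\Pi:\mathbb R^P\to\mathbb R^P$,*

$$\mathbb E|\Pi Y-w^*|^2\ge\tau^2(1-m\alpha^2)+\mathbb E|\Pi Y-S|^2-Ce^{-cd}.$$

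*Proof.* We have $S-w^*=\tau(g-\alpha n)$ and $\mathbb E[g_G\mid Y,V]=\tau Z_G/s_G$. Hence $\mathbb E\langle g,n\rangle=m\alpha$ and $\mathbb E|S-w^*|^2=\tau^2(1-m\alpha^2)$. It remains to show that, for each group,

$$\mathbb E\,(\Pi Y-S)_G^\top(g-\alpha n)_G\ge-Cd_Ge^{-cd}.\tag{7}$$

Drop the index $G$ from $s$ and $\mu$. Write $Y_G=\mu su\,\omega$, where $u=\|Z_G\|/\mu$ and $\omega$ is a unit vector. The conditional mean of $(g-\alpha n)_G$ given $(Y,V)$ is $W\omega$, where

$$W=\tau\mu\big(u/s-\mathbb E[1/s]\big),\qquad\mathbb EW=0.$$

Condition on $\omega$ and on the other blocks of $Y$, which are independent of $(s,u)$. As a function of $r=\|Y_G\|$, the quantity $f(r)=\omega^\top(\Pi Y-S)=\omega^\top\Pi Y-r+\tau\alpha\mu$ is Lipschitz with $-2\le f'\le0$. Setting $H(r)=\mathbb E[W1_{\mu su\le r}]$, we obtain

$$\mathbb E[f(\mu su)W]=-\int_0^\infty f'H\ge-2\int_0^\infty\max\{-H,0\}.\tag{8}$$

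Since $\nu$ is not a point mass, there are $s_1<s_2$ in $[\tau,\sqrt{1+\tau^2}]$ with $s_2/s_1\ge1+c$, $\mathbb P(s\le s_1)\ge c$ and $\mathbb P(s\ge s_2)\ge c$. Let $F(x)=\mathbb P(s\le x)$ and $k(x)=\operatorname{Cov}(1/s,1_{s\le x})$. If $0<F(x)<1$, then

$$\frac{k(x)}{F(x)(1-F(x))}=\mathbb E[1/s\mid s\le x]-\mathbb E[1/s\mid s>x]\ge\mathbb E\Big|\frac1s-\frac1x\Big|\ge c.$$

So $k\ge cF(1-F)$ everywhere. With $x=r/(\mu u)$, and because $\mathbb Eu=1$,

$$\frac{H(r)}{\tau\mu}=\mathbb E_u\Big[k(x)+(u-1)\mathbb E_s\frac{1_{s\le x}}s\Big]=\mathbb E_u\Big[k(x)-(u-1)\mathbb E_s\frac{1_{s>x}}s\Big].$$

Suppose that $|u-1|\le\beta$ for a small constant $\beta$. If $r/\mu\le\sqrt{s_1s_2}$, then $x<s_2$ and the first integrand is at least $F(x)(c-\beta/\tau)\ge0$. Otherwise $x\ge s_1$, and the second integrand is at least $(1-F(x))(c-\beta/\tau)\ge0$. By Gaussian concentration, it follows that for all $r$,

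$$-H(r)\le C\mu\,\mathbb E[(1+u)1_{|u-1|>\beta}]\le C\mu e^{-cd}.$$

We use this for $r\le2\mu\sqrt{1+\tau^2}$. The integral of $|H|$ over the remaining values of $r$ is at most $\mathbb E[|W|\mu su1_{u>2}]\le C\mu^2e^{-cd}$. Now (8) gives (7). $\square$

### A.2 From Regression to Denoising

Let $R$ be convex with a unique minimizer, and let $\rho_0=\min_{|w|\le r_0}R(w)$. For $\rho\in[\rho_0,\infty]$, let $K_\rho=\{R\le\rho\}$ and let $\Pi_\rho$ be the projection onto $K_\rho$. Define

$$\psi(w,\tau)=\frac{\mathcal E(w)}{2\tau}+\frac{\delta\tau}2-\langle g,w-w^*\rangle=\frac{\sigma^2+|Y_\tau-w|^2}{2\tau}+\frac{(\delta-|g|^2)\tau}2.$$

For fixed $w$, this is minimal at $\tau=\tau(w)$. We introduce the deterministic function

$$\Psi_\rho(\tau)=\mathbb E\min_{w\in K_\rho}\psi(w,\tau)=\frac{\sigma^2+\mathbb E\operatorname{dist}^2(Y_\tau,K_\rho)}{2\tau}+\frac{(\delta-1)\tau}2.\tag{9}$$

The minimum is attained only at $\Pi_\rho Y_\tau$, so the envelope theorem gives

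$$\Psi_\rho'(\tau)=\frac\delta2-\frac{\sigma^2+\mathbb E|\Pi_\rho Y_\tau-w^*|^2}{2\tau^2}.\tag{10}$$

Since $\Pi_\rho$ is nonexpansive and $|\Pi_\rho0|\le r_0$, both $\Psi_\rho$ and $\Psi_\rho'$ are bounded by $C$ and $C$-Lipschitz on $\bar I$.

**Definition A.1.** A task is *$\gamma$-regular* for $R$ if $|w^*|\le2$, $y\ne X\operatorname{argmin}R$, and for all $\rho\ge\rho_0$:

(a) $|y-Xw|\ge\Psi_\rho(\tau(w))-\gamma$ for all $w\in K_\rho\cap\mathcal B$;

(b) $\max_{|v|=1}\min_{w\in K_\rho\cap\mathcal B}\langle v,y-Xw\rangle\le\min_I\Psi_\rho+\gamma$.

This property is unchanged when $R$ is multiplied by a positive number.

**Lemma A.2.** *For $0<\gamma\le1$, a task is $\gamma$-regular with probability at least $1-C\exp(-c\gamma^4P/D)$.*

*Proof.* We may assume that $\gamma^4P/D\ge1$, and it suffices to prove $C\gamma$-regularity. The condition on $y$ holds almost surely.

First fix $\rho$ and $\tau$. Given $V$, the variable $\operatorname{dist}(Y_\tau,K_\rho)$ is a $C/\sqrt P$-Lipschitz function of $(\xi,g)$. Its conditional mean is a convex $\sqrt{D/P}$-Lipschitz function of $(\sqrt{V_G})_G$. So it deviates from its mean by more than $x$ with probability at most $Ce^{-cx^2P/D}$. Its mean is at most $C$ and its variance at most $CD/P$.

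Let $g'\in\mathbb R^N$ and $g_0\in\mathbb R$ be further standard Gaussians, and put

$$\phi(w)=\sqrt\delta\,\tau(w)|g'|-\langle g,w-w^*\rangle+\sigma g_0/\sqrt P.$$

Take a union bound over a $\gamma$-net of $\bar I$. Outside an event of probability $C\gamma^{-1}e^{-c\gamma^2P/D}$, we have $|w^*|\le2$, $|g|\le2$ and

$$\sup_{\tau\in\bar I}\Big|\min_{K_\rho}\psi(\cdot,\tau)-\Psi_\rho(\tau)\Big|\le C\gamma,\qquad\sup_{w\in\mathcal B}|\phi(w)-\psi(w,\tau(w))|\le C\gamma.$$

For $\tau\in I$ we then have $|\Pi_\rho Y_\tau-w^*|\le2\tau+2+r_0$, so that $\Pi_\rho Y_\tau\in\mathcal B$. Therefore

$$\min_{w\in K_\rho\cap\mathcal B}\{\phi(w)-\Psi_\rho(\tau(w))\}\ge-C\gamma,\qquad\min_{K_\rho\cap\mathcal B}\phi\le\min_I\Psi_\rho+C\gamma.\tag{11}$$

Now condition on $w^*$, with $|w^*|\le2$. We have $y-Xw=\tilde X\tilde w$, where $\tilde X=[\sqrt PX,\ z]$ is standard Gaussian and $\tilde w=((w^*-w)/\sqrt P,\sigma)$ has Euclidean norm $\sqrt\delta\,\tau(w)$.

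Apply Gordon's inequality with the minimum over $\tilde w$, the maximum over the unit sphere, and $f=-\sqrt P\,\Psi_\rho(\tau(w))$. It transfers the first bound in (11) to (a). Then apply it to $-\tilde X^\top$, with the minimum over the sphere and the maximum over $\tilde w$. Using $\min\max\ge\max\min$ on the right-hand side, we get

$$\mathbb P\Big(\max_{|v|=1}\min_{K_\rho\cap\mathcal B}\langle v,y-Xw\rangle>x\Big)\le2\,\mathbb P\Big(\min_{K_\rho\cap\mathcal B}\phi\ge x\Big).$$

This transfers the second bound to (b). After integrating over $w^*$, both hold for this $\rho$ with error $C\gamma$, outside an event of probability $C\gamma^{-1}e^{-c\gamma^2P/D}$.

Finally, $\rho\mapsto\Psi_\rho(\tau)$ is continuous, nonincreasing and bounded on $[\rho_0,\infty]$. Its sum over the net varies by at most $C/\gamma$. So there are at most $C\gamma^{-2}$ levels, including $\rho_0$ and $\infty$, such that the functions $\Psi$ at consecutive levels differ by at most $C\gamma$ on $\bar I$. For an arbitrary $\rho$, use (a) at the next level and (b) at the previous one. The total failure probability is at most $C\gamma^{-3}e^{-c\gamma^2P/D}$, which gives the claim because $\gamma^2P/D\ge\gamma^{-2}$. $\square$

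One regular task reveals a deterministic property of $R$, which we now define.

**Definition A.2.** Let $b>0$, $\hat\rho\in[\rho_0,\infty)$ and $\hat\tau\in[\sigma/\sqrt\delta,\tau_*+1]$. The triple $(b,\hat\rho,\hat\tau)$ is a *$\gamma$-certificate* for $R$ if

$$\Psi_{\hat\rho}(\hat\tau)\le b+\gamma\qquad\text{and}\qquad(\forall\rho\ge\rho_0)(\forall\tau\in I)\quad\Psi_\rho(\tau)\ge b-\frac{\rho-\hat\rho}b-\gamma.\tag{12}$$

**Lemma A.3.** *Let $0<\gamma\le c$ and $J(w)=\frac12|y-Xw|^2+R(w)$.*

*(i) On a $\gamma$-regular task, if $\hat w$ minimizes $J$ and $\tau(\hat w)\le\tau_*+1$, then $(|y-X\hat w|,R(\hat w),\tau(\hat w))$ is a $\gamma$-certificate.*

*(ii) Every $\gamma$-certificate satisfies $\hat\tau\ge\tau_*-C(\sqrt\gamma+e^{-cd})$. Moreover, if $\zeta^2\ge(\hat\tau-\tau_*)_++\sqrt\gamma+e^{-cd}$ with $\zeta>0$, then at the noise level $\hat\tau$,*

$$\mathbb E|\Pi_{\hat\rho}Y-S|^2\le C\zeta^2,\qquad|b-b_*|\le C\zeta.$$

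*(iii) Suppose that $R$ is minimal at $0$ and has a $\gamma$-certificate with $|b-b_*|\le b_*/2$. On a $\gamma$-regular task, let $R'$ be convex with $|R'-R|\le\gamma$ on $\mathcal B$. Then every minimizer $w$ of $J'=\frac12|y-X\cdot|^2+R'$ satisfies $|\tau(w)-\hat\tau|\le C\sqrt\gamma$.*

*Proof.* (i) Call the triple $(b,\hat\rho,\hat\tau)$. We have $|\hat w|\le r_0$, so $\hat\rho\ge\rho_0$. If $b=0$, then $0\in\partial R(\hat w)$, which regularity excludes. The first part of (12) is (a). With $v=(y-X\hat w)/b$, the optimality of $\hat w$ gives

$$R(w)\ge\hat\rho+\langle y-X\hat w,X(w-\hat w)\rangle=\hat\rho+b^2-b\langle v,y-Xw\rangle.$$

Hence $\langle v,y-Xw\rangle\ge b-(\rho-\hat\rho)/b$ on $K_\rho$, and (b) gives the second part.

(ii) By (12), $\hat\tau$ minimizes $\Psi_{\hat\rho}$ on $I$ up to $2\gamma$. It is at distance at least $c$ from the endpoints and $\Psi'_{\hat\rho}$ is Lipschitz, so $|\Psi_{\hat\rho}'(\hat\tau)|\le C\sqrt\gamma$. By (10) and Lemma A.1,

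$$\Gamma(\hat\tau)+\hat\tau^{-2}\,\mathbb E|\Pi_{\hat\rho}Y-S|^2\le\Gamma(\tau_*)+C(\sqrt\gamma+e^{-cd}).$$

Since $-C\le\Gamma'\le-c$, the first two claims follow. Next, replacing the distance in (9) by $|Y-S|=\tau\alpha\sqrt m$ gives

$$\frac{\sigma^2+\tau^2\alpha^2m}{2\tau}+\frac{(\delta-1)\tau}2=\frac{\sigma^2}\tau+\frac\tau2(\delta-\Gamma(\tau)).\tag{13}$$

At $\hat\tau$, this value is within $C\zeta$ of both $\Psi_{\hat\rho}(\hat\tau)$ and $b_*$. Finally, $|b-\Psi_{\hat\rho}(\hat\tau)|\le\gamma$ by (12).

(iii) Let $\Phi(\tau)=\inf_{\rho\ge\rho_0}\{\Psi_\rho(\tau)+\rho/b\}$ and $\Phi_0=b+\hat\rho/b$. The function $\psi(w,\tau)-\sigma^2/(2\tau)$ is jointly convex. Hence $\Psi_\rho(\tau)-\sigma^2/(2\tau)$ is jointly convex in $(\rho,\tau)$, and $\Phi$ is $c$-strongly convex on $\bar I$. By (12), $\Phi(\hat\tau)\le\Phi_0+\gamma$ and $\Phi\ge\Phi_0-\gamma$ on $I$. For $\tau\in\bar I$, the point $\hat\tau+(\tau-\hat\tau)/(2\bar\tau)$ lies in $I$. Strong convexity at this point yields

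$$\Phi(\tau)\ge\Phi_0+c(\tau-\hat\tau)^2-C\gamma.$$

Let $w\in\mathcal B$. Since $R$ is minimal at $0$, we may apply (a) with $\rho=R(w)$. This gives

$$J(w)\ge b|y-Xw|-\frac{b^2}2+R(w)\ge\frac{b^2}2+\hat\rho+c(\tau(w)-\hat\tau)^2-C\gamma.$$

Let $w^\circ$ minimize $|y-Xw|$ over $K_{\hat\rho}\cap\mathcal B$. If its residual is nonzero, take for $v$ the direction of this residual. Then $\langle v,y-Xw\rangle\ge|y-Xw^\circ|$ on that convex set, and (b) gives $|y-Xw^\circ|\le b+2\gamma$. In either case, $J(w^\circ)\le b^2/2+\hat\rho+C\gamma$.

Consequently, the convex set $\{J'\le J'(w^\circ)\}$ meets $\mathcal B$ only at points with $|\tau(w)-\hat\tau|\le C\sqrt\gamma<1$. It contains $w^\circ$ and misses the boundary of $\mathcal B$, so it is contained in $\mathcal B$. $\square$

**Lemma A.4.** *The penalty $R=\lambda_*\Omega_{\mathcal G}$ has the $C(\sqrt{D/P}+e^{-cd})$-certificate $(b_*,\rho_*,\tau_*)$, where $\rho_*=\lambda_*\ell$ and $\ell$ is evaluated at $\tau_*$.*

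*Proof.* Put $\alpha_*=\alpha(\tau_*)$, so that $\lambda_*=\alpha_*b_*$. For $w\in K_\rho$ we have $\langle n,w\rangle\le\rho/\lambda_*$. Also,

$$|Y_\tau-w|^2\ge2\tau\alpha_*\langle n,Y_\tau-w\rangle-\tau^2\alpha_*^2m.$$

Hence

$$\Psi_\rho(\tau)+\frac\rho{b_*}\ge\frac{\sigma^2}{2\tau}+m\alpha_*\bar s(\tau)+\frac\tau2(\delta-1-m\alpha_*^2).$$

The right-hand side is convex in $\tau$. Since $\bar s'=\alpha$, its derivative at $\tau_*$ is $(\delta-\Gamma(\tau_*))/2=0$. Its value there is $b_*+\rho_*/b_*$. This proves the second part of (12).

Now take $\tau=\tau_*$. The difference $\Omega_{\mathcal G}(S)-\langle n,S\rangle$ comes only from groups with $\|Z_G\|\le\alpha_*\mu_G$, each of which contributes at most $Cd_G/P$. As $\alpha_*\le1-c$, its $L^2$ norm is at most $Ce^{-cd}$. By (6), the variable $q=\min\{1,(R(S)/\rho_*-1)_+\}$ has $L^2$ norm at most $C(\sqrt{D/P}+e^{-cd})$. Since $(1-q)S\in K_{\rho_*}$,

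$$\operatorname{dist}(Y,K_{\rho_*})\le\tau_*\alpha_*\sqrt m+q|S|.$$

The first part of (12) follows from (9), (13) and the Cauchy–Schwarz inequality. $\square$

**Proof of Theorem 3.1.** We may assume that $\sqrt{D/P}\le\gamma$, and by Lemma A.2 that the task is $\gamma$-regular for both $R$ and $\Omega_{\mathcal G}$. Claim (i) is immediate if $\tau(\hat w)>\tau_*+1$. Otherwise it follows from Lemma A.3(i)–(ii) applied to $\lambda R$. Claim (ii) follows from Lemma A.4 and Lemma A.3(iii), used with accuracy $C(\gamma+e^{-cd})$. $\square$

### A.3 Structure of the Nearly Optimal Penalties

Let $A$ have nonnegative entries and row sums at most $\Lambda$, with $\Lambda\ge1$. Bounding Euclidean norms by $\ell_1$ norms gives $[A]\le\Lambda$ and $\Omega_A(w)\le\Lambda|w|$.

**Lemma A.5.** *Suppose that $R_A$ has an $\epsilon$-certificate with $(\hat\tau-\tau_*)_++\sqrt\epsilon+e^{-cd}\le\zeta^2$, where $\sqrt{D/P}\le\zeta\le c$. Then $\operatorname{dev}_\kappa(A)\le CD^3\Lambda\zeta^{1/8}$ for some $\kappa\in[c,C]$.*

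*Proof.* We work at $\tau=\hat\tau$ and write $\Pi=\Pi_{\hat\rho}$ and $u=Y-\Pi Y$. Since $0\in K_{\hat\rho}$, both $|u|$ and $|\Pi Y|$ are at most $|Y|$. Put

$$\mathsf r=|\Pi Y-S|(1+|Y|)+|\langle n,S\rangle-\ell|+\epsilon|Y|^3.$$

By Lemma A.3(ii) and (6), we have $b\in[c,C]$ and

$$|u-\tau\alpha n|\le\mathsf r,\qquad|\langle u,\Pi Y\rangle-\tau\alpha\ell|\le C\mathsf r,\qquad\mathbb E[\mathsf r(1+|Z|)]\le C\zeta.\tag{14}$$

*Step 1: the level is of order one.* Taking $\rho=0$ in (12) gives $\hat\rho\le C$. For $x\in[0,1]$, we have $(1+x)\Pi Y\in K_{4\hat\rho}$. By (14), $\mathbb E\langle u,\Pi Y\rangle\ge c$, so a small constant $x$ gives $\mathbb E|u-x\Pi Y|^2\le\mathbb E|u|^2-c$. Thus $\Psi_{4\hat\rho}(\tau)\le b+\epsilon-c$. By (12), the same quantity is at least $b-3\hat\rho/b-\epsilon$. Hence $\hat\rho\ge c$. We set $\kappa=\hat\rho/\ell$.

*Step 2: the vector $\kappa n$ is nearly a subgradient.* For a random vector $x$, define

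$$\Delta(x)=\mathbb E[\Omega_A(x)-\kappa\langle n,x\rangle].$$

The optimality condition for the projection reads $u=\beta(p+\epsilon\Pi Y)$. Here $\beta\ge0$, $p$ is a subgradient of $\Omega_A$ at $\Pi Y$ for the product $\langle\cdot,\cdot\rangle$, and $R_A(\Pi Y)=\hat\rho$ if $\beta>0$. By homogeneity of $\Omega_A$, we have $\langle u,\Pi Y\rangle\ge\beta\hat\rho$ and $\langle p,x\rangle\le\Omega_A(x)$. Therefore

$$\hat\rho\langle u,x\rangle\le\langle u,\Pi Y\rangle\big(\Omega_A(x)+\epsilon|Y||x|\big).$$

With (14), this gives $\kappa\langle n,x\rangle\le\Omega_A(x)+C\Lambda\mathsf r|x|$ for all $x$. Hence

$$\Delta(x)\ge-C\Lambda\zeta\qquad\text{whenever }|x|\le1+|Z|.\tag{15}$$

On the other hand, $\Omega_A(\Pi Y)\le\hat\rho=\kappa\ell$, so $\Delta(S)\le C\Lambda\zeta$. Since $\mathbb E[S\mid n]=(\bar s-\tau\alpha)n$, Jensen's inequality gives $(\bar s-\tau\alpha)\Delta(n)\le\Delta(S)$. As $\Delta$ is sublinear and $Y=S+\tau\alpha n$, we obtain

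$$\Delta(n)\le C\Lambda\zeta,\qquad\Delta(Y)\le C\Lambda\zeta.\tag{16}$$

*Step 3: the columns do not merge groups.* For a nonzero column $a$, let $a'$ be its restriction $a_G$ of largest norm. Zero columns are omitted from the sums below. Put $\pi_G=\|a_G\odot Z\|^2/\|a\odot Z\|^2$. Since the $s_G$ are bounded,

$$\Big(\sum_G\pi_Gs_G^2\Big)^{1/2}-\sum_G\pi_Gs_G\ge c\Big(\sum_G\pi_Gs_G^2-\Big(\sum_G\pi_Gs_G\Big)^2\Big).$$

Given $Z$, the last bracket has mean $\operatorname{Var}(s_G)(1-\sum_G\pi_G^2)$, and $\operatorname{Var}(s_G)\ge c$. Write $p\not\sim q$ when the features $p,q$ lie in different groups. Then

$$\mathbb E\|a\odot Y\|-\bar s\,\mathbb E\|a\odot Z\|\ge c\sum_{p\not\sim q}a_p^2a_q^2\,\mathbb E\frac{Z_p^2Z_q^2}{\|a\odot Z\|^3}\ge\frac c{\|a\|^3}\sum_{p\not\sim q}a_p^2a_q^2\ge c\frac{\|a-a'\|^2}{\|a\|}.$$

The second inequality is Jensen's inequality under the density $Z_p^2Z_q^2$, for which $\|a\odot Z\|^2$ has mean at most $3\|a\|^2$. The third uses $\sum_{p\not\sim q}a_p^2a_q^2=\sum_G\|a_G\|^2(\|a\|^2-\|a_G\|^2)$.

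Summed over the columns and divided by $P$, the left-hand side equals $\Delta(Y)-\bar s\Delta(Z)$. By (15) and (16), this is at most $C\Lambda\zeta$. The Cauchy–Schwarz inequality and $[A]\le\Lambda$ show that the matrix $A'$ with columns $a_l'$ satisfies

$$[A-A']\le C\Lambda\zeta^{1/2}.$$

*Step 4: the columns do not split groups.* Let now $\beta=\zeta^{1/4}$. In each group, choose an ordered pair $(p,q)$ of distinct features uniformly at random, and write $(n_p,n_q)=r(\cos\varphi,\sin\varphi)$. The angle $\varphi$ is uniform and independent of $r$ and of the other entries. Define $\varphi'$ by

$$\varphi=\varphi'+\frac\beta4\sin4\varphi'.$$

It has density $(1+\beta\cos4\varphi')/(2\pi)$. Let $x$ be obtained from $n$ by replacing $\varphi$ with $\varphi'$ in every group. Then $|x|=|n|$ and $|x-n|\le\beta$, so $\langle n,n-x\rangle\le\beta^2$.

By symmetry, each entry of $x$ or $n$ has second moment at most one. So replacing $A$ with $A'$ changes $\mathbb E\Omega_A(x)$ and $\mathbb E\Omega_A(n)$ by at most $[A-A']$. By (15) and (16),

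$$\mathbb E\Omega_{A'}(n)-\mathbb E\Omega_{A'}(x)\le\Delta(n)-\Delta(x)+\kappa\beta^2+2[A-A']\le C\Lambda\zeta^{1/2}.$$

We bound the left-hand side from below, one column at a time. Let $a$ be a nonzero column of $A'$, supported in $G$. Given everything but the angle in $G$, we have $\|a\odot n\|^2=B_0+B_1\cos2\varphi$, where

$$B_1=r^2(a_p^2-a_q^2)/2,\qquad|B_1|\le B_0\le D\|a\|^2.$$

Expand the square root in powers of $\cos2\varphi$. The coefficients of even order $j\ge2$ are nonpositive. The mean of $\cos4\varphi\,\cos^j2\varphi$ vanishes for $j=0$ and odd $j$, is nonnegative otherwise, and equals $1/4$ for $j=2$. So the conditional mean of $\|a\odot n\|-\|a\odot x\|$ is

$$-\beta\,\mathbb E_\varphi\Big[\cos4\varphi\,\sqrt{B_0+B_1\cos2\varphi}\Big]\ge\frac{\beta B_1^2}{32B_0^{3/2}}.$$

Let $h$ and $h'$ be the largest and smallest entries of $a$ on $G$, and set $a^\circ=h\mathbb 1_G$. A pair attaining them is chosen with probability at least $D^{-2}$. Moreover, $\mathbb Er^4\ge(2\mu_G^2/d_G)^2\ge1$ and

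$$(h^2-h'^2)^2\ge h^2(h-h')^2\ge D^{-2}\|a\|^2\|a-a^\circ\|^2.$$

It follows that

$$\mathbb E\|a\odot n\|-\mathbb E\|a\odot x\|\ge c\beta D^{-6}\frac{\|a-a^\circ\|^2}{\|a\|}.$$

Summing over the columns and using the Cauchy–Schwarz inequality again, we get $[A'-A^\circ]\le CD^3\Lambda\zeta^{1/8}$. With Step 3, the same bound holds for $[A-A^\circ]$.

*Step 5: the weights.* For $\mathcal H\subset\mathcal G$,

$$\Big|\Delta\Big(\sum_{G\in\mathcal H}n_G\Big)-\frac1P\sum_{G\in\mathcal H}\mu_G(\lambda_G-\kappa\mu_G)\Big|\le[A-A^\circ].$$

Take $\mathcal H=\{G\mid\lambda_G<\kappa\mu_G\}$ and use (15) to bound the sum of the negative terms. Then take $\mathcal H=\mathcal G$ and use (16) to bound the total from above. Together these give $\frac1P\sum_G\mu_G|\lambda_G-\kappa\mu_G|\le CD^3\Lambda\zeta^{1/8}$. $\square$

**Lemma A.6.** *If $A=\lambda\theta$ and $\operatorname{dev}_\kappa(A)\le\beta$, then the true groups which are not cells of $\hat{\mathcal G}(\theta)$ contain at most $CD^{3/2}\beta P/\kappa$ features.*

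*Proof.* If $\lambda=0$, then $\beta\ge\kappa m$ and there is nothing to prove. Otherwise we may compute cores and scores from $A$, since the rounding is scale invariant. Let $A^\circ$ attain $\operatorname{dev}_\kappa(A)$, and call the column $l$ *faithful* if $\|a_l-a_l^\circ\|<h_l/4$.

A faithful column has core $G(l)$ and norm at least $\frac34\|a_l^\circ\|$. For any other column, both $\|a_l\|$ and $\|a_l^\circ\|$ are at most $5\sqrt D\|a_l-a_l^\circ\|$. Since $\sqrt{d_G}\ge\mu_G$ and $\mu_G^2\ge d_G/2$,

$$d_G\operatorname{sc}(G)\ge\tfrac38\kappa d_G-x_G,\qquad x_G:=\mu_G|\lambda_G-\kappa\mu_G|+\sum_{\substack{l\text{ not faithful}\\G(l)=G}}\|a_l^\circ\|.$$

We have $\sum_Gx_G\le5\sqrt D\beta P$. So the true groups with score at most $\kappa/4$ contain at most $40\sqrt D\beta P/\kappa$ features.

Cores which are not true groups come from unfaithful columns. Those with score above $\kappa/4$ thus have total size at most $20\sqrt D\beta P/\kappa$, and the true groups meeting them contain at most $D$ times as many features. In every remaining true group $G$, all features receive the label $G$. No other feature can receive this label, so $G$ is a cell. $\square$

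### A.4 Analysis of the Bilevel Problem

**Proof of Theorem 3.2.** Write $\pi=\exp(-c\epsilon^4P/D)$. If the constant in (4) is large enough, then $\pi\le e^{-8\sqrt P}$, $\pi^\epsilon\le1/4$, and both $\sqrt{D/P}$ and $\Lambda/\sqrt P$ are at most $\epsilon$.

We use two facts about a fixed matrix $A$. Comparing the lower level objective with its value at zero gives $|\hat w_t(A)|\le|y_t|/\sqrt\epsilon$. Also, given $w_t^*$ and the training data, $\mathcal U_t(A)/\mathcal E_t(\hat w_t(A))$ has the law of $\chi^2_N/N$, where $\mathcal E_t$ is the prediction error on task $t$.

*Step 1: the oracle.* The matrix $A_*$ of (5) is feasible, because $\lambda_*\mu_G\le\sigma\sqrt{\delta D}$. When $|w^*|\le2$, we have $|R_{A_*}-\lambda_*\Omega_{\mathcal G}|\le C\epsilon$ on $\mathcal B$. By Lemmas A.2, A.3(iii) and A.4, each task satisfies $\mathcal U_t(A_*)\le\mathcal E_*+C(\sqrt\epsilon+e^{-cd})$ outside an event of probability $\pi$.

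Since $\mathbb E\,\mathcal U_t(A_*)^2\le C\epsilon^{-2}$, the exceptional tasks contribute at most $C\sqrt\pi/\epsilon$ to $\mathbb E\,\mathcal U(A_*)$. By Markov's inequality, outside an event of probability $C\sqrt\pi/\epsilon^2\le\frac12e^{-\sqrt P}$,

$$\mathcal U_{\min}\le\mathcal U(A_*)\le\mathcal E_*+C(\sqrt\epsilon+e^{-cd}).\tag{17}$$

*Step 2: a net.* We use Maurey's sampling argument [14]. Each row of a feasible $A=\lambda\theta$ is the mean of a random vector with values in $\{0,\Lambda e_1,\dots,\Lambda e_L\}$, where $(e_l)$ is the canonical basis of $\mathbb R^L$. The average of $k=\lceil\Lambda^2\epsilon^{-8}\rceil$ independent copies has mean squared distance at most $\epsilon^8$ from the row.

Let $\mathcal N$ be the set of matrices whose rows are averages of $k$ such points. Then $\#\mathcal N\le(L+1)^{kP}$, and every feasible $A$ has an approximation $\tilde A\in\mathcal N$ within Euclidean distance $\epsilon^4$ in each row. Since $L\le P$, the Cauchy–Schwarz inequality gives

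$$[A-\tilde A]\le\epsilon^4,\qquad|\Omega_A(w)-\Omega_{\tilde A}(w)|\le\epsilon^4|w|.\tag{18}$$

By strong convexity of the two lower level objectives,

$$\epsilon|\hat w_t(A)-\hat w_t(\tilde A)|^2\le\epsilon^4\big(|\hat w_t(A)|+|\hat w_t(\tilde A)|\big)\le2\epsilon^{7/2}|y_t|.\tag{19}$$

*Step 3: most tasks are good for every point of the net.* Call task $t$ *good* for $\tilde A\in\mathcal N$ if it is $\epsilon$-regular for $R_{\tilde A}$ and

$$|y_t|\le C,\qquad\|X_t^{\rm val}\|_{\rm op}\le C,\qquad\mathcal U_t(\tilde A)\ge(1-\epsilon)\,\mathcal E_t(\hat w_t(\tilde A)).$$

By Lemma A.2 and standard Gaussian tail bounds, this fails with probability at most $\pi$, independently across tasks. The probability that some $\tilde A$ has more than $\epsilon T$ tasks which are not good is therefore at most

$$(L+1)^{kP}\,2^T\pi^{\epsilon T}\le\exp\big(4\Lambda^2\epsilon^{-8}P\log P-c\epsilon^5PT/D\big)\le\tfrac12e^{-\sqrt P},$$

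by (4). We work outside this event and assume (17).

*Step 4: conclusion.* Let $A=\lambda\theta$ satisfy $\mathcal U(A)\le\mathcal U_{\min}+\eta$, and let $\tilde A$ be its approximation. The losses are nonnegative, so some task $t$ which is good for $\tilde A$ has $\mathcal U_t(A)\le\mathcal U(A)/(1-\epsilon)$. By (19), $\sqrt{\mathcal U_t(\tilde A)}\le\sqrt{\mathcal U_t(A)}+C\epsilon$. Define $\hat\tau>0$ by $\delta\hat\tau^2=\mathcal E_t(\hat w_t(\tilde A))$. Then

$$\delta\hat\tau^2\le\mathcal U(A)+C\epsilon\le\mathcal E_*+C(\eta+\sqrt\epsilon+e^{-cd}).\tag{20}$$

In particular $\hat\tau\le\tau_*+1$, and Lemma A.3(i) provides an $\epsilon$-certificate for $R_{\tilde A}$ with third entry $\hat\tau$. When $A$ is a minimizer, Lemma A.3(ii) and (20) give $\mathcal U_{\min}\ge\mathcal E_*-C(\sqrt\epsilon+e^{-cd})$.

Apply Lemma A.5 to $\tilde A$ with $\zeta^2=C(\eta+\sqrt\epsilon+e^{-cd})$. Together with (18), it gives $\operatorname{dev}_\kappa(A)\le CD^3\Lambda\zeta^{1/8}$. This proves (ii), and Lemma A.6 then proves (i).

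Finally, a new task is $\epsilon$-regular for $R_{\tilde A}$ with probability at least $1-\pi$. The certificate has $|b-b_*|\le C\zeta\le b_*/2$, and $|R_A-R_{\tilde A}|\le\epsilon$ on $\mathcal B$ by (18). Lemma A.3(iii) with $R'=R_A$, together with (20), proves (iii). $\square$

### A.5 Lower Bound on the Number of Tasks

**Proof of Proposition 3.1.** The designs are independent of $\mathcal G$. Each of the $2NT$ responses has variance at most $1+\sigma^2$ and contains independent Gaussian noise of variance $\sigma^2$. The mutual information $\mathcal I$ between $\mathcal G$ and the data is thus at most $NT\log(1+\sigma^{-2})$.

A fixed partition has at most $M$ cells of size $d$, and there are at most $2^M$ ways to select $j=\lceil M/2\rceil$ of them. The selected cells all belong to $\mathcal G$ with probability

$$\prod_{i=0}^{j-1}\binom{P-id-1}{d-1}^{-1}\le\prod_{i=0}^{j-1}(M-i)^{-(d-1)}\le(M/2)^{-P/4}.$$

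As $M\le P/2$, a fixed partition succeeds with probability at most $p_0=(M/8)^{-P/4}$. Fano's inequality for approximate recovery [5] bounds the success probability of any estimator by $(\mathcal I+\log2)/\log(1/p_0)$, which gives the claim. $\square$
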